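# Global Sums Are Universal for Feature-Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature-distributed SVRG (FD-SVRG) trains a linear classifier with one global sum per gradient, however the features are partitioned. We ask which other losses have a gradient whose communication cost is independent of the dimensionality under every partition, and whether any of them needs an operation other than the global sum. For analytic losses and messages, near generic inputs, none does. If two workers can compute the gradient with $k$ scalars under every partition, using any amount of interaction, then any number of workers can compute it exactly with $O(k^3)$ global sums, after publishing a set of features whose size depends only on $k$. For losses that treat all features alike, this set has at most $4k$ elements in high dimension. If one message suffices, then the loss has the form behind FD-SVRG: a function of $k$ sums and at most $3k$ single features, plus a separable regularizer.

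## 1 Introduction

When a model has very many features, it is natural to divide the features among the workers. FD-SVRG (Zhang et al., 2018) does this for linear classification. Each worker computes its share of an inner product, and a tree adds the shares. The resulting gradient is exact, so the method reproduces serial SVRG (Johnson & Zhang, 2013). Its cost per gradient depends on neither the dimensionality $d$ nor the partition.

Zhang et al. remark that their framework extends to other linear models. How far does it extend? A global sum is a very restricted form of communication. Conceivably, some loss could be handled cheaply by nonlinear, interactive messages, designed anew for each partition, and yet require a number of global sums that grows with $d$.

We show that there is no such loss. The contributions are the following, where each feature carries a bounded number of parameters.

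- Arbitrary interactive protocols with $k$ scalars can be replaced by a number of global sums that depends only on $k$, with two additional rounds (Theorem 3, the main result).
- For symmetric losses in high dimension, $O(k^3)$ sums suffice in total (Corollary 1).
- Losses that need only one message have the form used by FD-SVRG, with bounds linear in $k$ (Theorem 2).
- The tool behind these results is a normal form for losses whose Hessian has low rank across every partition (Theorem 1).

Like Zhang et al., we count real scalars and compute gradients exactly. Some regularity is then necessary, since otherwise one scalar could encode all the data. We assume analyticity, and our conclusions are local, as is usual in this model.

## 2 Problem Formulation

Let $f(z_1,\dots,z_d)$ be the loss of one instance, real analytic on an open box. The block $z_j\in\mathbb R^m$ contains everything stored with feature $j$. In linear classification, the label is known to all workers, $z_j=(x_j,w_j)$, and

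$$f(z)=\varphi\Big(\sum_j w_jx_j\Big)+\sum_j r_j(w_j).\tag{1}$$

For a set $A$ of features, $z_A$ denotes their blocks and $\partial_A f$ the corresponding part of the gradient.

A statement holds *locally* if every nonempty open subset of the domain contains a box on which it holds. It then holds near every point of a dense open set. In proofs we shrink the box finitely many times, so that all ranks under discussion take their generic, maximal values. We often use the constant rank theorem in this form: if $u$ has constant rank and $\mathrm dg\in\operatorname{span}\mathrm du$, then $g$ is an analytic function of $u$ on a smaller box.

**Two-worker protocols.** Split the features into $A$ and $B$. The two workers exchange vectors $\tau_1,\dots,\tau_r$. Each message has the form $\mu_t(z_A,\tau_{<t})$ or $\mu_t(z_B,\tau_{<t})$, and at the end $\partial_Af=\Gamma(z_A,\tau)$. All maps are analytic. The cost is the total number of scalars sent.

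Let $C(f)$ be the least $k$ such that every split locally has a protocol of cost at most $k$. Protocols for different splits may be unrelated. Define $C_1(f)$ in the same way, allowing only one message, from $B$ to $A$. A protocol that computes the value of $f$ gives the gradient at twice the cost by back-propagation, so our results on $C(f)$ also cover evaluation of the loss.

The *cut rank* $\rho(f)$ is the largest rank of $\partial_B\partial_Af$ over all splits and points. Differentiating $\Gamma$ gives the rank bound of Abelson (1980):

$$\rho(f)\le C(f)\le C_1(f).$$

**Sum protocols.** In each round, the workers compute some scalar sums $\sum_j h_j(z_j,u)$, where $u$ lists the results of earlier rounds. At the end, each $\partial_jf$ is a function of $z_j$ and the results. Again all maps are analytic. Such a protocol runs on the tree of FD-SVRG, unchanged, for any partition and any number of workers. *Publishing* a block $z_j$ takes $m$ sums. A protocol with $K$ sums gives $C(f)\le2K$. We seek the converse.

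## 3 Related Work

### 3.1 Feature-Distributed Learning

Methods such as those of Ying et al. (2018) and Hu et al. (2018) assume that the prediction depends on a sum of local terms. Chen et al. (2016) prove lower bounds on rounds for a restricted class of algorithms. These papers start from a model and study its cost, whereas we derive the model from its cost.

### 3.2 Separability and Aggregation

Leontief (1947) and Gorman (1968) derive additive structure from the existence of scalar summaries of groups of variables. The closest work to Theorem 1 is Fally & Ligon (2025). They show that low-rank cross-price effects are equivalent to the existence of a few aggregators, and they characterize the preferences that have them. Theorem 1 is a variant for blocks of variables that assumes only a bound across cuts. Neither result gives an exact protocol, because an implicitly defined aggregator can cost $\Omega(d)$ scalars (Section 5).

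Our proofs of Theorems 1 and 2 borrow two classical ideas. One is the use of commuting Hamiltonians in Liouville's theory of integrable systems. The other is to freeze some variables in order to obtain a fixed basis, as in Koopman (1936).

### 3.3 Communication Complexity

Abelson (1980) introduced smooth two-party protocols; see Blanc et al. (2026) for recent lower bounds in an algebraic version. Luo & Tsitsiklis (1991) showed that the rank bound is far from tight for the root of a polynomial.

In discrete models, turnstile streaming algorithms can be replaced by linear sketches (Li et al., 2014), and protocols for XOR functions by parity decision trees (Hatami et al., 2018). Both results assume that the function depends on a sum of the inputs. Feldman et al. (2006) turn a streaming algorithm for a symmetric function into aggregation on a tree, with a general merge operation. Draisma et al. (2009) ask whether two-party cuts determine multiparty complexity. For deterministic protocols with a constant number of parties, they derive this from a generalized log-rank conjecture.

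Theorem 3 assumes neither an additive structure nor symmetry, and its bound does not depend on the number of parties. We know of no earlier theorem of this kind for interactive smooth protocols.

## 4 Feature-Distributed Models

### 4.1 Framework

Let $\rho=\rho(f)$, and choose a nonsingular $\rho\times\rho$ submatrix $f_{ab}$ of the Hessian across some split. The coordinate vectors $a$ and $b$ belong to disjoint sets $P$ and $Q$ of at most $\rho$ features each. Write $z_P=(a,a')$ and $z_Q=(b,b')$, and let $R_0$ be the set of remaining features. Put

$$\lambda=\partial_af,\qquad \zeta=(a,\lambda)\in\mathbb R^{2\rho}.$$

Since $f_{ab}$ is nonsingular, $(z_{R_0},\zeta,a',b')$ are local coordinates. The letters $s,s'$ denote scalar coordinates of features in $R_0$.

**Lemma 1.** *If $s$ belongs to feature $j\in R_0$, then $\partial_sf=g_s(z_j,\zeta,a')$ for an analytic $g_s$.*

*For $R\subseteq R_0$, let $H$ be the span of the vectors $\nabla_\zeta g_s$ over the coordinates of $R$. Call $R$ redundant if omitting any one feature leaves $H$ unchanged. If $R$ is redundant, then $\dim H\le\rho$, and $\partial_{s'}g_s=\partial_sg_{s'}$ for all coordinates $s,s'$ of $R$.*

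*Proof.* Consider the split with $A=P\cup\{j\}$. The rows indexed by $a$ already have the largest possible rank $\rho$, so they span the row indexed by $s$. Hence a tangent vector that fixes $z_P$, $z_j$ and $\lambda$ also fixes $\partial_sf$. This proves the first claim.

The chain rule gives

$$f_{ss'}=\partial_{s'}g_s+(\partial_\lambda g_s)^T(\partial_ag_{s'}+f_{aa}\,\partial_\lambda g_{s'}).$$

Since the Hessian is symmetric,

$$\partial_{s'}g_s-\partial_sg_{s'}+\{g_s,g_{s'}\}=0,\qquad \{g,g'\}=(\partial_\lambda g)^T\partial_ag'-(\partial_ag)^T\partial_\lambda g'.\tag{2}$$

If $s$ and $s'$ belong to different features, the first two terms vanish, and so does the bracket. If they belong to the same feature of a redundant set, then $\nabla_\zeta g_s$ is a combination of gradients from other features. The bracket therefore vanishes again, and (2) gives $\partial_{s'}g_s=\partial_sg_{s'}$. Finally, $H$ is isotropic for the symplectic form on $\mathbb R^{2\rho}$, so $\dim H\le\rho$. ∎

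**Theorem 1.** *Let $\rho(f)\le k$. Locally there are a set $E$ of at most $4k$ features, with complement $R$, an integer $n\le k$, and analytic functions $\varphi$ and*

$$\Psi(z,v)=\sum_{j\in R}\psi_j(z_j,v,z_E)$$

*such that*

$$f(z)=\varphi(z_E,\theta)-\theta^Tv+\Psi(z,v),\tag{3}$$

*where $\theta(z),v(z)\in\mathbb R^n$ are analytic and solve*

$$\theta=\Psi_v(z,v),\qquad v=\varphi_\theta(z_E,\theta).\tag{4}$$

*Moreover, $\partial_R\Psi_v$ has rank $n$, and $\theta\mapsto\Psi_v(z,\varphi_\theta(z_E,\theta))$ is a $\tfrac12$-contraction of a fixed ball containing $\theta(z)$.*

*Proof.* Starting from $R_0$, delete a feature whenever this lowers the generic dimension of $H$. After at most $2k$ deletions we reach a redundant set $R$. Let $E$ be its complement, and let $n=\dim H\le k$. By redundancy, $H$ does not depend on any $z_j$ with $j\in R$.

Fix a generic point $z^0$. Let $\nu(\zeta,a')\in\mathbb R^n$ consist of frozen functions $g_s(z_j^0,\zeta,a')$ whose $\zeta$-gradients form a basis of $H$. Then $g_s=G_s(z_j,\nu,a')$ for every coordinate $s$ of $R$. By Lemma 1, the functions $G_s$ of feature $j$ form the $z_j$-gradient of some $\psi_j$. We normalize $\psi_j$ to vanish at $z_j=z_j^0$.

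Put $v(z)=\nu(\zeta(z),a')$ and $\theta(z)=\Psi_v(z,v(z))$. At $z^0$ we have $\Psi_{vv}=0$, and $\partial_R\Psi_v$ contains an identity matrix by the choice of $\nu$. Hence $\theta$ has rank $n$ as a function of $z_R$. With $z_E$ fixed,

$$\mathrm d\big(f-\Psi(z,v(z))+\theta^Tv\big)=v^T\mathrm d\theta .$$

The function in parentheses is therefore some $\varphi(z_E,\theta)$ with $\varphi_\theta=v$. This proves (3) and (4).

Finally, $\theta(z^0)=0$, and the map in the statement is identically zero when $z=z^0$. It is therefore a $\tfrac12$-contraction of a small ball for all $z$ near $z^0$. ∎

Equations (4) say that (3) is stationary in $(\theta,v)$. Hence

$$\partial_jf=\partial_j\psi_j(z_j,v,z_E)\quad(j\in R),\qquad \partial_Ef=\partial_E\varphi+\partial_E\Psi.\tag{5}$$

The linear model (1) is the case $\psi_j=v\,w_jx_j+r_j(w_j)$, in which (4) is solved by one sum. In general $\psi_j$ is nonlinear in $v$, and (4) is an implicit equation.

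### 4.2 Learning with One Message

**Theorem 2.** *Let $C_1(f)\le k$. Then locally*

$$f(z)=\varphi\Big(z_E,\sum_{j\notin E}h_j(z_j)\Big)+\sum_{j\notin E}r_j(z_j),$$

*where $h_j(z_j)\in\mathbb R^n$, $n\le k$ and $|E|+n\le3k$. In particular, one round of at most $3mk$ sums computes the gradient.*

*Proof.* Use the split $A=P\cup Q$, $B=R_0$. From $\partial_Af=\Gamma(z_A,\mu(z_B))$ we see that every $z_A$-derivative of $\partial_Bf$ lies in the row space of $\partial\mu(z_B)$. Thus, for fixed $z_B$, the functions $g_s(z_j,\cdot,\cdot)$ span a real vector space of dimension at most $k$ modulo constants.

Delete a feature whenever this lowers the generic dimension of that space. We reach a set $R$ with dimension $n$ after at most $k-n$ deletions. Let $E$ be its complement. Near a generic point $z^0$, the space is unchanged when one feature is omitted. So it does not depend on $z_R$, and $R$ is redundant.

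Choose a basis $\beta=(\beta_1,\dots,\beta_n)$ among the functions $g_s(z^0_j,\cdot,\cdot)$. Then

$$g_s=c_s(z_j)+e_s(z_j)^T\beta(\zeta,a')$$

with analytic coefficients. Since $1,\beta_1,\dots,\beta_n$ are linearly independent, Lemma 1 gives $\partial_{s'}c_s=\partial_sc_{s'}$ and $\partial_{s'}e_s=\partial_se_{s'}$. Hence $c_s=\partial_sr_j$ and $e_s=\partial_sh_j$ for some $r_j$ and $h_j$. With $z_E$ fixed,

$$\mathrm d\Big(f-\sum_jr_j\Big)=\beta^T\mathrm d\sum_jh_j .$$

The Jacobian of $\sum_jh_j$ contains an identity matrix at $z^0$, so the constant rank theorem gives $\varphi$. ∎

### 4.3 Learning with Interaction

**Theorem 3.** *Let $C(f)\le k$, where $k\ge1$. Then $f$ locally has a sum protocol that publishes at most $(2k)^{O(k)}$ features and uses at most $4k^3+(4m+1)k$ further sums. If the two-worker protocols have at most $r$ messages, the sum protocol has at most $r+2$ rounds.*

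By (5), the task is to compute $v$. The messages of a two-worker protocol need not be sums, and they may carry irrelevant information. To remove that information, we compare the protocol on several inputs at which $\Psi$ has the same derivatives in $v$. We then show that the part these runs have in common can be computed by sums.

*Proof.* We may assume $r\le k$. Apply Theorem 1, and put

$$\bar p=k^2+k+2,\qquad G=k^2\bar p^2+1,\qquad L=1+(k+1)G,\qquad D=(L+1)^k.$$

**Step 1: choosing the split.** For $I\subseteq R$ and a multi-index $\alpha\in\mathbb N^n$, define

$$\omega_\alpha=\sum_{j\in I}\partial_j\partial_v^\alpha\psi_j(z_j,v(z),z_E)^T\,\mathrm dz_j,\qquad J_\ell=\operatorname{span}\{\omega_\alpha:1\le|\alpha|\le\ell\}.$$

Then $\dim J_L\le D$. For a form $\sigma$, write $\sigma|_S$ for its components in $S\subseteq I$. Call $S$ *full* if $\sigma\mapsto\sigma|_S$ is injective on $J_L$.

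Start with $I=R$, and choose a full set $S$ of at most $D$ features. If $I\setminus S$ is not full, delete $S$ from $I$ and start again. Otherwise choose a full set $T'\subseteq I\setminus S$ of at most $D$ features. If $T''=I\setminus(S\cup T')$ is not full, delete $S\cup T'$ and start again.

Each deletion lowers $\dim J_L$. After deleting at most $2D^2$ features, we have a partition of $I$ into full sets $S,T',T''$. Put $T=T'\cup T''$.

The first round publishes the features outside $I$, whose blocks we denote by $e$. There are at most $4k+2D^2=(2k)^{O(k)}$ of them. From now on, differentials and tangent vectors keep $e$ fixed.

**Step 2: a common basis.** Choose a basis of $J_L$ among the $\omega_\alpha$ by successively extending bases of $J_1\subseteq J_2\subseteq\cdots$. This identifies the spaces $J_L$ at different points with one fixed vector space.

The coefficients of the other $\omega_\alpha$ in this basis depend only on $(e,v)$. To see this, let $\gamma$ be such a coefficient. Since $S$ and $T'$ are full, $\gamma$ is a function of $(z_S,e,v)$ and also a function of $(z_{T'},e,v)$. So

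$$\mathrm d\gamma=\eta+\xi=\eta'+\xi',$$

where $\eta$ is supported on $S$, $\eta'$ is supported on $T'$, and $\xi,\xi'\in\operatorname{span}\mathrm dv$. Differentiating (4) gives

$$\mathrm dv=\varphi_{\theta\theta}(\mathrm{Id}-\Psi_{vv}\varphi_{\theta\theta})^{-1}(\omega_\alpha)_{|\alpha|=1},\tag{6}$$

where the inverse exists by the contraction property. Thus $\xi-\xi'$ lies in $J_1$. It vanishes on the full set $T''$, so it is zero. Hence $\eta=\eta'=0$, and $\gamma$ depends only on $(e,v)$.

Define

$$y_\ell(z)=\Big(e,\ v,\ \big(\partial_v^\alpha\Psi(z,v)\big)_{1\le|\alpha|\le\ell}\Big)\Big|_{v=v(z)} .$$

With $1_i$ denoting a unit multi-index, we have $\mathrm d(\partial_v^\alpha\Psi)=\omega_\alpha+\sum_i\partial_v^{\alpha+1_i}\Psi\,\mathrm dv_i$. Together with (6), this proves the following.

> **(F1)** For $1\le\ell<L$, the components of $\mathrm dy_\ell$ span $J_\ell$, and their coefficients in the basis depend only on $y_{\ell+1}$.

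For a section $\sigma=\sum\sigma_\alpha\omega_\alpha$ of $J_\ell$, written in the basis, and a tangent vector $X$, put

$$\nabla_X\sigma=\sum_\alpha(X\sigma_\alpha)\,\omega_\alpha+\sum_{\alpha,i}\sigma_\alpha\,(Xv_i)\,\omega_{\alpha+1_i}\ \in J_{\ell+1}.$$

In the basis, $\nabla_X$ is the ordinary derivative plus a matrix that depends only on $e$, $v$ and $Xv$. If $X$ does not move $z_j$, then

$$(\nabla_X\sigma)|_j=X(\sigma|_j).\tag{7}$$

We say that $X$ *preserves* a field of subspaces if $\nabla_X$ maps its sections into it. If $X$ preserves several fields, it also preserves their sums and intersections, provided these have constant dimension.

**Step 3: what the protocol gives.** Take a protocol for the split with $B=T$ and all other features in $A$. Consider the partial gradients of the message maps $\mu_1,\dots,\mu_t$, with earlier messages held fixed. Let $U_t$ be the span of the $z_S$-gradients of the scalars sent by $A$. Let $V_t$ be the span of the $z_T$-gradients of the scalars sent by $B$. Then $U_0=V_0=0$ and $\dim U_r+\dim V_r\le k$.

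Suppose that $X$ moves only $z_T$ and is annihilated by $V_{t-1}$. By induction on the messages, $X\tau_{<t}=0$. The generators of $U_t$ are functions of $(z_A,\tau_{<t})$, so their $X$-derivatives vanish. This gives:

> **(F2)** If $X$ moves only $z_T$ and is annihilated by $V_{t-1}$, then the $X$-derivative of every section of $U_t$ lies in $U_t$. The same holds with $(S,U)$ and $(T,V)$ exchanged.

The integer

$$\dim\{\sigma\in J_\ell:\sigma|_S\in U_r\}+\dim\{\sigma\in J_\ell:\sigma|_T\in V_r\}$$

is nondecreasing in $\ell$. It is at most $k$, because $S$ and $T$ are full. It is therefore constant on some interval $[\ell_0,\ell_0+G]\subseteq[1,L]$. Put

$$\mathcal A_t=\{\sigma\in J_{\ell_0+G}:\sigma|_S\in U_t\},\qquad \mathcal B_t=\{\sigma\in J_{\ell_0+G}:\sigma|_T\in V_t\}.$$

All these spaces lie in $J_{\ell_0}$. Let $K_t=\mathcal B_t$ if $r-t$ is even, and $K_t=\mathcal A_t$ otherwise. In particular, $K_0=0$.

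> **(F3)** For $\ell_0\le\ell<\ell_0+G$, every linear functional $\chi$ on $J_\ell$ that vanishes on $K_{t-1}$ is induced by a tangent vector that preserves $K_t$.

Suppose that $K_t=\mathcal A_t$; the other case is symmetric. Restriction to $T$ is injective on $J_\ell$, and $J_\ell|_T\cap V_{t-1}=\mathcal B_{t-1}|_T$. Hence $\chi$ is induced by a vector $X$ that moves only $z_T$ and is annihilated by $V_{t-1}$. For a section $\sigma$ of $\mathcal A_t$, (7) and (F2) give $(\nabla_X\sigma)|_S\in U_t$. Since $\nabla_X\sigma\in J_{\ell_0+1}$, it belongs to $\mathcal A_t$.

> **(F4)** $\operatorname{span}\mathrm dv\subseteq K_r$.

Let $X$ move only $z_T$ and be annihilated by $V_r$. Then $X\tau=0$, so $X\partial_Af=0$. By (5),

$$\sum_i(Xv_i)\,\partial_j\partial_{v_i}\psi_j=0\qquad\text{for all } j\in R\setminus T.$$

Since $S$ is full, this also holds for $j\in T$. The rank condition in Theorem 1 now gives $Xv=0$. Hence $\mathrm dv_i|_T\in V_r$ for every $i$, which together with (6) proves (F4).

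**Step 4: comparing several runs.** Let $Y_\ell^p$ be the set of tuples $(z^1,\dots,z^p)$ with a common value of $y_\ell$. We work in a coordinate box adapted to the nested maps $y_1,\dots,y_L$, so that each $Y_\ell^p$ is itself a box. Note that $Y^p_{\ell+1}\subseteq Y^p_\ell$.

Let $\delta(t,p,\ell)$ be the generic dimension of $\sum_{i\le p}K_t(z^i)$ on $Y_\ell^p$. These numbers are nonincreasing in $\ell$, and their total over $t\le r$ and $p\le\bar p$ is less than $G$. We can therefore fix $\ell\in[\ell_0,\ell_0+G)$ such that

$$\delta(t,p,\ell)=\delta(t,p,\ell+1)\qquad\text{for all }t\le r,\ p\le\bar p.\tag{8}$$

Call a tuple in $Y_\ell^p$ *regular* if all these sums, over all its subtuples, have their generic dimensions. Regular tuples form a dense open set. By (8), generic tuples of $Y^p_{\ell+1}$ are also regular.

> **(F5)** There are subspaces $N_0=0,N_1,\dots,N_r$ of $J_\ell$, depending only on $y_\ell$, such that:
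> 1. $\operatorname{span}\mathrm dv\subseteq N_r$;
> 2. every tangent vector annihilated by $N_{t-1}$ preserves $N_t$;
> 3. $\dim(N_1+\dots+N_r)\le k\bar p$.

We construct them for $t=r,\dots,1$. At stage $t$ we are given an integer $p_t\le1+(r-t)(k+1)$ and a subspace $W_t\subseteq J_\ell$, depending only on $y_{\ell+1}$, such that

$$W_t\subseteq\sum_{i\le p_t}K_t(z^i)\quad\text{generically on }Y_{\ell+1}^{p_t}.\tag{9}$$

By (F1) and (F4), we can start with $p_r=1$ and $W_r=\operatorname{span}\mathrm dv$.

*Construction of $N_t$.* Write $\delta_p=\delta(t,p,\ell)$. By symmetry and the submodularity of dimension, the increments $\delta_p-\delta_{p-1}$ are nonincreasing integers in $[0,k]$. So some $p$ with $p_t<p\le p_t+k+1$ satisfies

$$\delta_{p+1}-\delta_p=\delta_p-\delta_{p-1}.$$

Here $p+1\le\bar p$. For a regular tuple, put

$$\Sigma=\sum_{i\le p}K_t(z^i),\qquad \Sigma_i=\sum_{i'\ne i}K_t(z^{i'}),\qquad N^p=\bigcap_{i\le p}\Sigma_i .$$

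The natural map $\Sigma\to\bigoplus_i\Sigma/\Sigma_i$ is onto, because $K_t(z^i)$ maps onto the $i$th summand and to zero in the others. Its kernel is $N^p$. Hence

$$\dim N^p=\delta_p-p(\delta_p-\delta_{p-1}).$$

By the choice of $p$, the space $N^{p+1}$ has the same dimension. It also contains $N^p$, so the two are equal. Thus, given $y_\ell$, the space $N^{p+1}$ does not depend on the last point of the tuple. By symmetry it depends on none of the points. It follows that $N^p$ is a function of $y_\ell$ alone, and we call it $N_t$.

Each $\Sigma_i$ has at least $p_t$ terms. Evaluating at a generic tuple of $Y_{\ell+1}^p$ and using (9), we obtain $W_t\subseteq N_t$.

*Construction of $W_{t-1}$.* Whether $X$ preserves $N_t$ is a linear condition on $Xy_\ell$. By (F1), it is a linear condition on the functional that $X$ induces on $J_\ell$, with coefficients depending only on $y_{\ell+1}$. Let $W_{t-1}\subseteq J_\ell$ be the annihilator of its solution space.

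Take a generic tuple of $Y^p_{\ell+1}$, and a functional $\chi$ that vanishes on $\sum_iK_{t-1}(z^i)$. By (F3), at each $z^i$ there is a vector $X_i$ that induces $\chi$ and preserves $K_t$. The points share $y_{\ell+1}$, so by (F1) the derivatives $X_iy_\ell$ are all equal. Hence $(X_1,\dots,X_p)$ is tangent to $Y^p_\ell$.

Along this tangent vector, $\nabla$ has the same matrix for all $i$, and it preserves each $K_t(z^i)$. The tuple is regular, so it preserves $N^p=N_t$. Therefore $\chi$ vanishes on $W_{t-1}$. This proves (9) for $t-1$, with $p_{t-1}=p$.

At the end $W_0=0$, because $K_0=0$. Properties 1 and 2 now follow from the inclusions $W_t\subseteq N_t$. For property 3, all the $N_t$ lie in $\sum_{i\le\bar p}(\mathcal A_r+\mathcal B_r)(z^i)$ at a generic tuple of $Y_\ell^{\bar p}$.

**Step 5: turning subspaces into sums.** Fix a generic base point $z^0$, and write $y=y_\ell$. Suppose that the published blocks and the sums computed so far form a vector $u$ with

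$$\operatorname{span}\mathrm du=N_0+\dots+N_{t-1}.$$

Initially $u=e$ and $t=1$. By (F1), $u$ is a function of $y$. We show that one more round adds $N_t$ to the span.

Since $T$ is full, (F1) shows that motions of $z_T$ alone realize every tangent motion of $y$ with $e$ fixed. In particular, $z_S$ and $y$ can be varied independently. The same holds with $S$ and $T$ exchanged.

Choose $\dim N_t$ scalar coordinates of $z_S$ on which $N_t$ restricts isomorphically. Take the basis of $N_t$, consisting of forms $\sigma=\sum\sigma_\alpha(y)\omega_\alpha$, whose entries in these coordinates form the identity matrix when $z_S=z_S^0$.

At a point with $z_S=z_S^0$, let $X$ move only $z_T$ and satisfy $Xu=0$. Then $\nabla_X\sigma\in N_t$ by (F5), and its entries in the chosen coordinates vanish by (7). So $\nabla_X\sigma=0$. The coefficients of $\nabla_X\sigma$ depend only on $y$ and $Xy$, and all values of these with $Xu=0$ arise in this way. Consequently, at every point,

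$$\nabla_X\sigma=0\quad\text{whenever }Xu=0.\tag{10}$$

For $j\in I$, define

$$h_j(z_j,y)=\sum_\alpha\sigma_\alpha(y)\big[\partial_v^\alpha\psi_j(z_j,v,z_E)-\partial_v^\alpha\psi_j(z_j^0,v,z_E)\big].$$

Its $z_j$-gradient is $\sigma|_j$. Every motion of $y$ that fixes $u$ can be realized without moving $z_j$, by using whichever of $S$ and $T$ avoids $j$. By (7) and (10), such a motion does not change $\sigma|_j$. Since $h_j(z_j^0,y)=0$, it does not change $h_j$ either.

Thus $h_j$ is a function of $(z_j,u)$, and $\sum_{j\in I}h_j(z_j,u)$ is a legal global sum. Its differential equals $\sigma$ modulo $\operatorname{span}\mathrm du$. Going through the basis, we compute this sum for each $\sigma$ that enlarges the span. This completes the round.

After $r$ rounds we have used $\dim(N_1+\dots+N_r)\le k\bar p\le4k^3$ sums. By (F5), $v$ is then a function of $u$. A last round computes $\theta=\Psi_v$ and $\partial_E\Psi$ with at most $k+4mk$ sums, and (5) gives the gradient. ∎

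### 4.4 Symmetric Losses

Many models treat all features alike, with each feature carrying its own parameters. For these, the large published set is unnecessary.

**Corollary 1.** *Let $f$ be analytic on $\Omega^d$, for a box $\Omega\subseteq\mathbb R^m$, and invariant under permutations of the blocks. Let $C(f)\le k$ with $k\ge1$, and let $d\ge4k+3D$, where $D=(2k)^{O(k)}$ is as above. Then $f$ locally has a sum protocol with at most $4k^3+(8m+1)k$ sums in total.*

*Proof.* We show that Step 1 needs no deletions. Recall that $\partial_sf=G_s(z_j,\nu(\zeta,a'),a')$, where $\nu$ is a submersion in $\zeta$. By the chain rule, for $I=R$ the space $J_L$ is spanned by the forms

$$\sum_s\partial_\zeta^\beta(\partial_sf)\,\mathrm ds,\qquad 1\le|\beta|\le L,$$

where $s$ runs over the coordinates of $R$.

The vector fields $\partial_\zeta$ have meromorphic coefficients on all of $\Omega^d$, and they are invariant under permutations of $R$. Hence the generic rank of $J_L|_S$ depends only on $|S|$. Some set of at most $D$ features is full, so every set of $D$ features is full. As $|R|\ge3D$, we can partition $R$ into three full sets. Only $E$ is published. ∎

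### 4.5 Complexity Analysis

On the tree of FD-SVRG with $q$ workers, one global sum costs $2q$ scalars. A sum protocol with $K$ sums can replace the inner product in that algorithm. With $N$ instances and $M$ inner steps, an epoch then costs $2qK(N+M)$ scalars. The iterates equal those of serial SVRG as long as each evaluation stays in the box on which its protocol is valid. We do not account for switching between boxes.

The table gives the number of sums per gradient. No entry depends on $d$ or $q$.

| Assumption | Gradient | Global sums |
|---|---|---|
| $C_1(f)\le k$ | exact, one round | $3mk$ |
| $C(f)\le k$ | exact | $m\,(2k)^{O(k)}$ |
| $C(f)\le k$, symmetric, $d$ large | exact | $4k^3+(8m+1)k$ |
| $\rho(f)\le k$ | error $\varepsilon$ | $8mk+O(k\log(1/\varepsilon))$ |

For the last row, publish $z_E$, iterate the contraction of Theorem 1, and apply (5). Here $\varepsilon\to0$ with $f$ and the box fixed.

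## 5 Examples

The following examples, all with $m=1$, show that the assumptions in the table differ and that they must hold for every split.

**Interaction helps.** Let $f=\sum_j\exp(z_js)$ with $s=\sum_iz_i$. Then

$$\partial_jf=se^{z_js}+\sum_iz_ie^{z_is},$$

so two successive sums suffice. Now take $A=\{1\}$. For distinct $z_2,\dots,z_d$, the differences $\partial_jf-\partial_2f=s(e^{z_js}-e^{z_2s})$, $j\ge3$, are linearly independent modulo constants as functions of $z_1$. The first paragraph of the proof of Theorem 2 gives $C_1(f)\ge d-2$.

**Low cut rank does not give an exact protocol.** This is the phenomenon found by Luo & Tsitsiklis (1991). Let

$$f=\min_v\sum_j\log\cosh(z_j-v).$$

Then $\partial_jf=\tanh(z_j-v(z))$, so $\rho(f)=1$. Put $\kappa=\operatorname{sech}^2$ and $\omega_i=\sum_j\kappa^{(i)}(z_j-v)\,\mathrm dz_j$. The form $\mathrm dv$ is a positive multiple of $\omega_0$.

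Take a protocol for a balanced split, and define $U_t,V_t$ with $S=A$ and $T=B$. Worker $A$ learns $v$, so $\omega_0|_B\in V_r$. Let $t$ be the first index at which $\omega_0|_A\in U_t$ or $\omega_0|_B\in V_t$, say the former. Locally there is a vector field that moves only $z_B$, is annihilated by $V_{t-1}$, and has $Xv=-1$. Applying (F2) repeatedly gives $\omega_i|_A\in U_t$ for all $i$.

Distinct translates of $\kappa$ have distinct complex poles, so they are linearly independent. The vectors $\omega_i|_A$ therefore span $\mathbb R^A$, and $C(f)\ge\lfloor d/2\rfloor$.

**Every split matters.** The chain $f=\sum_jz_jz_{j+1}$ needs one scalar when each of two workers holds an interval of features. The split into odd and even features has rank $\lfloor d/2\rfloor$, so every sum protocol needs $\Omega(d)$ sums.

## 6 Conclusion

For analytic losses near generic inputs, gradients can be computed with dimension-free communication under every partition of the features exactly when they can be computed by a dimension-free number of global sums. Without interaction, the losses with this property are essentially those of FD-SVRG, with several sums in place of one inner product.

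We do not know whether the number of published features in Theorem 3 can be made polynomial in $k$ without symmetry, or whether the cubic term is necessary.
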